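# Noise-uniform optimal rates for the expected information gain of identifiable and full-row-rank models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected information gain (EIG) is a nested integral whose inner integrand concentrates as the observation noise decreases. We determine how accurately it can be computed from $n$ exact evaluations of a model $G:[0,1]^d\to\mathbb R^k$, for a uniform prior and additive Gaussian noise of level $\sigma\le1$. For identifiable (bi-Lipschitz) models of Hölder smoothness $r>1$, the minimal root mean squared error has the exact order
$$n^{-r/d-1/2}\,(\sigma+n^{-1/d})^{-\max\{2-r,0\}},$$
with constants independent of $\sigma$ and $k$. For $r\ge2$, the EIG therefore has the optimal rate of a single ordinary integral, however small the noise and however many the observations. For $r\ge2$ and $k\le d$, the same rate holds up to a logarithmic factor if the Jacobian has uniformly full row rank. In contrast, for models that are only locally identifiable and $k\ge d+2$, no finite smoothness yields a noise-uniform rate better than that of Monte Carlo.

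**Keywords:** nested integration · expected information gain · small-noise limit · optimal convergence rates

**AMS subject classifications:** 62F15 · 65C05 · 65D30 · 65Y20

## 1. Introduction

Bayesian optimal experimental design ranks experiments by their expected information gain (EIG), the mutual information between parameters and data. The EIG is a nested integral, and its cost is usually dominated by evaluations of the model $G$ that maps parameters to observations. For an error tolerance $\mathrm{TOL}$, the double-loop Monte Carlo estimator of [21] costs $O(\mathrm{TOL}^{-3})$ [5], and multilevel Monte Carlo reduces this to $O(\mathrm{TOL}^{-2})$ [10]. Randomized quasi-Monte Carlo (RQMC) estimators use smoothness to reduce the cost further [3, 16]. Recently, Bartuska, Liu, and Tempone [4] combined median RQMC with importance sampling and obtained every algebraic rate for analytic models. Their constants depend on the noise covariance, and they leave the small-noise and large-data limits open.

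These limits describe the most informative experiments. The Laplace approximation [17, 18] exploits the concentration of the posterior, but it is biased at any fixed noise level. Used as an importance sampling density, it avoids this bias [5] and is provably robust for posterior expectations [22]. Another approach uses a surrogate of $G$, either directly [14] or as a control variate [8]. The stability bound of [9] measures the surrogate error in units of the noise, so it requires a surrogate that is more accurate than the measurement. The bounds for plug-in entropy estimators [12] also diverge as the noise vanishes. We know of no earlier result that gives the optimal convergence rate for the EIG uniformly in the noise.

The natural benchmark is an ordinary integral of smoothness $r$ in dimension $d$. Its minimal error is of order $n^{-r/d}$ for deterministic methods and $n^{-r/d-1/2}$ for randomized methods [2]. There is reason to expect that the EIG is harder. As the noise level $\sigma$ tends to zero, the EIG of an identifiable model behaves like $d\log(1/\sigma)+\frac12\int\log\det(DG^\top DG)$ plus a constant [17], and this integrand has one derivative fewer than $G$.

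In this work, we show that no derivative is lost when $r\ge2$. For a uniform prior and additive Gaussian noise, the contributions are the following:

1. For identifiable models with $r>1$, we find the exact order of the deterministic and randomized minimal errors, uniformly in $\sigma\le1$ and in the number $k$ of observations. For fixed $k$, the total work is almost linear in the number of evaluations (Theorem 3).
2. For $r\ge2$ and $k\le d$, we prove the ordinary integration rates for models whose Jacobian has uniformly full row rank, up to a logarithmic factor in the randomized case (Theorem 4). Here, the posterior may be multimodal or concentrate on a manifold.
3. For identifiable models of mixed smoothness $r\ge2$, we obtain the optimal exponent $r+1/2$ uniformly in the noise (Corollary 2). This is the exponent that median RQMC attains for a single integral [20].
4. We show that local identifiability does not suffice when $k\ge d+2$ (Theorem 5).

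The main tool is an exact integration-by-parts formula for the first variation of the EIG (Lemma 5). For $r\ge2$, it contains no derivative of the perturbation and its terms are bounded uniformly in $\sigma$. Integrating a linear term by parts is a familiar device for integral functionals of a density [6], and correcting a deterministic approximation by sampling goes back to [2].

Section 2 introduces the notation. Section 3 defines the estimators and bounds their errors. Section 4 proves the optimal rates, and Section 5 concludes. Technical proofs are given in the appendices.

## 2. Background

### 2.1. Definition and notation

Let $\theta$ be uniform on $\Theta=[0,1]^d$, and let
$$Y=G(\theta)+\sigma Z,\qquad Z\sim\mathcal N(0,I_k),\qquad 0<\sigma\le1,$$
with $Z$ independent of $\theta$. This includes the large-data limit, because $k$ observations with unit noise correspond to $\sigma=k^{-1/2}$ after division by $\sqrt k$. We write $\phi_\sigma$ for the density of $\sigma Z$ and $p$ for the density of $Y$.

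Given a base point $x\in\Theta$ and a map $u$ on $\Theta$, set $\delta u(x')=(u(x')-u(x))/\sigma$. The EIG is
$$F(G)=-\int_\Theta\mathbb E\log\int_\Theta e^{\ell(x')}\,dx'\,dx,\qquad \ell=\langle Z,\delta G\rangle-\tfrac12|\delta G|^2. \tag{1}$$
The posterior given the data $G(x)+\sigma Z$ has density proportional to $e^\ell$. The symbol $\mathbb E_x$ denotes expectation over $Z$ and over two conditionally independent draws $X,X'$ from this posterior.

Let $\mu$ be the sum of Lebesgue measure on $\Theta$ and surface measure on $\partial\Theta$. Its mass is $1+2d$. The outer unit normal is denoted by $\nu$.

### 2.2. Model classes and minimal errors

For $r>1$, let $\|G\|_{C^r}$ be the smallest bound on the Euclidean norms of all partial derivatives of order at most $\lceil r\rceil-1$ and on the Hölder constants, with exponent $r-\lceil r\rceil+1$, of those of highest order. Thus, $r=2$ means a Lipschitz Jacobian. Fix $A\ge2\sqrt d$ and define
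$$\mathcal G^r_{\rm id}=\{G:\ \|G\|_{C^r}\le A,\ \ |G(x)-G(x')|\ge|x-x'|/A\ \text{ for all }x,x'\},\qquad k\ge d,$$
$$\mathcal G^r_{\rm row}=\{G:\ \|G\|_{C^r}\le A,\ \ DG\,DG^\top\succeq A^{-2}I_k\ \text{ on }\Theta\},\qquad k\le d.$$

An algorithm knows $\sigma$ and the class, and evaluates $G$ exactly at points that it may choose adaptively. Let $e^{\rm det}(n,\sigma)$ be the infimum of the worst-case error over deterministic algorithms with at most $n$ evaluations. Let $e^{\rm ran}(n,\sigma)$ be the corresponding root mean squared error (RMSE) for randomized algorithms that use at most $n$ evaluations on average for each $G$.

Unless stated otherwise, the positive constants $c$, $C$, $n_0$ and those in $\asymp$ depend only on $d$, $r$, $A$, the constant $B$ introduced below, and any subscripts. They do not depend on $n$, $\sigma$, or $k$.

### 2.3. Variations of the EIG

Let $F'(G)[u]$ and $F''(G)[u,u]$ be the first two derivatives of $t\mapsto F(G+tu)$ at zero. Formulas of the following type are known; see [13, 1].

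**Lemma 1 (Variations).** *For bounded measurable $G$ and $u$,*
$$F'(G)[u]=\int_\Theta\mathbb E_x\langle Z,\delta u(X)\rangle\,dx=\frac1\sigma\int_\Theta\mathbb E_x\langle Z,u(X)\rangle\,dx=\int_\Theta\langle w,u\rangle\,dx, \tag{2}$$
*where $w(x)=-\mathbb E\,\nabla\log p(G(x)+\sigma Z)=\sigma^{-2}\,\mathbb E_x[G(x)-G(X)]$. Moreover,*
$$F''(G)[u,u]=\int_\Theta\mathbb E_x\big[\langle Z,\delta u(X)-\delta u(X')\rangle\,\langle Z-\delta G(X),\delta u(X)\rangle\big]\,dx. \tag{3}$$

*Proof.* The derivatives of $\ell$ grow at most linearly in $|Z|$, so we may differentiate (1) under the integrals. With $x=\theta$ uniform, this gives $F'(G)[u]=-\mathbb E\langle Z',\delta u(X)\rangle$, where
$$Z'=Z-\delta G(X)=(Y-G(X))/\sigma.$$
Exchanging $\theta$ and $X$ preserves the law of $(\theta,X,Y)$ and exchanges $Z$ and $Z'$. This yields the first expression in (2), and $\mathbb EZ=0$ yields the second. Exchanging again and using $\mathbb E[Z'\mid\theta,Y]=-\sigma\nabla\log p(Y)$ yields the third.

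The derivative of a posterior mean is its posterior covariance with the derivative of $\ell$. Applied to the first expression in (2), this gives (3). ∎

## 3. Corrected surrogate estimator definition and error splitting

### 3.1. Surrogate and error splitting

We use a standard approximation.

**Lemma 2 (Surrogate).** *Let $\|G\|_{C^r}\le A$ and $0<h\le1$. From $O(h^{-d})$ values of $G$ at fixed points, one obtains $H\in C^\infty$, depending linearly on $G$, with*
$$\|G-H\|_\infty\le Ch^r,\qquad\|DG-DH\|_\infty\le Ch^{r-1},\qquad\|D^jH\|_\infty\le C_j(1+h^{r-j}). \tag{4}$$
*Moreover, $DH$ is Hölder continuous with exponent $\min\{r-1,1\}$ and constant $C$. Evaluating $H$ or $DH$ takes $O(k)$ operations.*

*Proof.* Join local tensor-product interpolants of degree $\lceil r\rceil-1$ by a smooth partition of unity at scale $h$. This operator is local and reproduces the Taylor polynomial of $G$. It maps the Taylor remainder, which is $O(h^r)$ nearby, to a function with $j$th derivatives $O(h^{r-j})$. This proves (4). The constants do not depend on $k$, because the scalar argument applies to $\langle G,e\rangle$ for every unit vector $e$.

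The Hölder bound follows from the bound on $D^2H$ at distances below $h$, and from the bound on $DG-DH$ at larger distances. ∎

For any surrogate $H$, set $u=G-H$ and $G_t=H+tu$. We split the EIG as
$$F(G)=F(H)+\int_0^1F'(G_t)[u]\,dt. \tag{5}$$
The first term requires no further model evaluations. Our goal is an estimator of the second term with standard deviation $O(\|u\|_\infty)$. Sampling the expressions in (2) directly would give only $O(\|Du\|_\infty)$ or $O(\|u\|_\infty/\sigma)$.

### 3.2. $G$ identifiable, $DG$ Hölder continuous

**Assumption 1 (Identifiability).** There exist $B\ge1$, $K\ge0$, and $0<\gamma\le1$ such that $G$ and $J=DG$ satisfy, for all $x,x'\in\Theta$,
$$B^{-1}|x-x'|\le|G(x)-G(x')|\le B|x-x'|,\qquad\|J(x)-J(x')\|\le K|x-x'|^\gamma.$$

The constants in this subsection do not depend on $K$ or $\gamma$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

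**Lemma 3 (Posterior localization).** *Let Assumption 1 hold and let $x\in\Theta$. Let $\varrho$ be the density of $(X-x)/\sigma$ given $Z$. Then $\mathbb E\,\varrho(s)^q\le C_qe^{-c|s|^2}$ for all $q\ge1$ and $s\in\mathbb R^d$.*

The proof is in Appendix A.

**Lemma 4 (Unbiased posterior means).** *Let Assumption 1 hold and let $x\in\Theta$. Suppose that*
$$\|f(Z,x+\sigma s,x+\sigma s')\|_q\le C_q\,\Lambda\,(1+|s|+|s'|)^3 \tag{6}$$
*for all $q\ge1$ whenever $x+\sigma s,\,x+\sigma s'\in\Theta$. Then $\mathbb E_xf(Z,X,X')$ has an unbiased estimator $\hat f$ with $\|\hat f\|_2\le C\Lambda$. On average, it evaluates $G$ and $f$ at $O(1)$ points, which are chosen independently of $G$.*

The proof is in Appendix B. The next lemma is the central step.

**Lemma 5 (Integration by parts).** *Let Assumption 1 hold and let $u$ be bounded and measurable. Set $a=(J^\top J)^{-1}J^\top u$ and $u^\perp=u-Ja$. Then*
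$$F'(G)[u]=\int\mathbb E_xf_x(Z,X)\,\mu(dx),$$
*where*
$$f_x(Z,X)=\begin{cases}\sigma^{-1}\langle\delta G(X),u^\perp(X)\rangle+\langle Z,\delta J(X)\,a(X)\rangle,&x\notin\partial\Theta,\\[2pt] \langle\nu(x),a(X)\rangle,&x\in\partial\Theta.\end{cases} \tag{7}$$
*The function $f_x$ satisfies (6) with $\Lambda=(1+K\sigma^{\gamma-1})\|u\|_\infty$.*

*Proof.* Insert
$$u(X)=u^\perp(X)+(J(X)-J(x))\,a(X)+J(x)\,a(X)$$
into the second expression in (2).

When $x$ is uniform, $Z'=Z-\delta G(X)$ is centered and independent of $X$. We may therefore replace $Z$ by $\delta G(X)$ in the term containing $u^\perp$. The second term already has the form stated in (7).

For the third term, let $\bar a(y)$ be the posterior mean of $a$ given the data $y$, and set
$$V(x)=\mathbb E_x\,a(X)=\int\bar a(y)\,\phi_\sigma(y-G(x))\,dy.$$
This vector field is continuously differentiable. Differentiating the Gaussian density gives
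$$\operatorname{div}V(x)=\sigma^{-1}\,\mathbb E_x\langle Z,J(x)\,a(X)\rangle.$$
The divergence theorem now yields the boundary term in (7).

To verify (6), fix $X=x+\sigma s$. We have $|a|\le B|u|$ and $|u^\perp|\le|u|$. Since $u^\perp(X)$ is orthogonal to the range of $J(X)$,
$$\sigma^{-1}|\langle\delta G(X),u^\perp(X)\rangle|\le\sigma^{-2}\,|G(X)-G(x)-J(X)(X-x)|\,\|u\|_\infty\le K\sigma^{\gamma-1}|s|^{1+\gamma}\|u\|_\infty.$$
The second interior term is a centered scalar Gaussian with standard deviation at most $BK\sigma^{\gamma-1}|s|^\gamma\|u\|_\infty$. The boundary term is at most $B\|u\|_\infty$. ∎

We now define the estimator. Draw $t$ uniformly from $[0,1]$ and $x$ from $\mu/(1+2d)$, and apply Lemma 4 to the function (7) for the model $G_t$. With $N$ independent replicates $\hat f^{(i)}$ of this procedure, set
$$\hat F_N=F(H)+\frac{1+2d}N\sum_{i=1}^N\hat f^{(i)}. \tag{8}$$

**Theorem 1 (Surrogate correction for identifiable models).** *Let all $G_t$, $0\le t\le1$, satisfy Assumption 1 with the same constants, and set $\Lambda=(1+K\sigma^{\gamma-1})\|G-H\|_\infty$. Then*
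$$|F(G)-F(H)|\le C\Lambda,\qquad\|\hat F_N-F(G)\|_2\le C\Lambda N^{-1/2}.$$
*The estimator is unbiased and uses $O(N)$ values of $G$ and $DG$ on average. The same RMSE bound can be attained with $O(N)$ values of $G$ alone.*

*Proof.* All claims except the last follow from (5) and Lemmas 4 and 5.

For the last claim, replace the Jacobians in (7) by one-sided difference quotients with error at most $\sigma/(2BN)$ in operator norm. This multiplies the number of evaluations by $d+1$ and does not affect the posterior. The map $J\mapsto(J^\top J)^{-1}J^\top$ is Lipschitz on matrices with singular values in $[1/(2B),2B]$. Hence, the change in $f_x$ satisfies (6) with $\|u\|_\infty/N$ in place of $\Lambda$. By Lemma 4, the bias is $O(\Lambda/N)$ and the variance bound is preserved. ∎

### 3.3. $DG$ Lipschitz and of full row rank

**Assumption 2 (Full row rank).** We have $k\le d$, $\|G\|_{C^2}\le B$, and $JJ^\top\succeq B^{-2}I_k$ on $\Theta$, where $J=DG$.

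The right inverse $R=J^\top(JJ^\top)^{-1}$ is then Lipschitz. Define the bounded vector field $m$ by $m_j=-\sum_i\partial_iR_{ij}$ in the interior of $\Theta$ and $m=R^\top\nu$ on $\partial\Theta$.

**Lemma 6 (Integration by parts).** *Under Assumption 2,*
$$F'(G)[u]=\int\langle m(x),\mathbb E_xu(X)\rangle\,\mu(dx). \tag{9}$$
*Moreover, for every $\sigma_0\le1$, the quantity $F(G)+k\log\sigma$ varies by at most $C\sqrt{\sigma_0}$ over $0<\sigma\le\sigma_0$.*

*Proof.* For bounded measurable $\psi:\mathbb R^k\to\mathbb R^k$, let $U=(\phi_\sigma*\psi)\circ G$. Since $JR=I_k$,
$$\frac1\sigma\,\mathbb E\langle Z,\psi(Y)\rangle=\int_\Theta\operatorname{div}(\phi_\sigma*\psi)(G(x))\,dx=\int_\Theta\operatorname{tr}(DU\,R)\,dx=\int\langle m,U\rangle\,d\mu.$$
Taking $\psi$ to be the posterior mean of $u$ and using (2) gives (9).

Taking the supremum over $|\psi|\le1$ shows that $S=|\mathbb E[Z\mid Y]|$ satisfies $\mathbb ES\le C\sigma$. Hence, $\mathbb ES^2\le(\mathbb ES\;\mathbb E|Z|^3)^{1/2}\le C\sqrt\sigma$. Up to a constant, $F(G)+k\log\sigma$ is the differential entropy of $Y$. By de Bruijn's identity, its derivative in $\sigma$ is
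$$\sigma\,\mathbb E|\nabla\log p(Y)|^2=\mathbb ES^2/\sigma\le C\sigma^{-1/2}.$$
Integrating in $\sigma$ proves the second claim. ∎

The resulting bound on $F'$ is related to the HWI inequality [19]. To use (9) for estimation, we must also sample the posterior, including for data generated on $\partial\Theta$.

**Lemma 7 (Posterior sampling).** *Let Assumption 2 hold.*

*(a) For every $y$, there is a randomized trial that uses $O(\log(2/\sigma))$ values of $G$, succeeds with probability $c\,p(y)$, and on success returns an exact draw from the posterior given $y$.*

*(b) If $x$ has law $\mu/(1+2d)$, then for $0<\tau\le1$,*
$$\mathbb P\big(p(G(x)+\sigma Z)\le\tau\big)\le C\tau\log^{k/2}(2/\tau).$$

The proof is in Appendix C.

**Theorem 2 (Surrogate correction for full row rank).** *Let all $G_t$, $0\le t\le1$, satisfy Assumption 2 with the same constant. Then $|F(G)-F(H)|\le C\|G-H\|_\infty$. For every $N\ge2$, there is an estimator of $F(G)$ with RMSE at most $C\|G-H\|_\infty N^{-1/2}$ that uses on average at most $CN\log^{1+k/2}(N)\log(2/\sigma)$ values of $G$.*

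*Proof.* The first claim follows from (5) and (9).

For one replicate, draw $t$ and $x$ as in (8), and draw $Z$. Run at most $N$ trials for the model $G_t$ and the data $y=G_t(x)+\sigma Z$. At the first success, return $(1+2d)\langle m(x),u(X)\rangle$. If all trials fail, return zero. The output is bounded by $C\|u\|_\infty$.

By Lemma 7, the expected number of trials is at most
$$\mathbb E\min\Big\{N,\frac1{c\,p(y)}\Big\}\le C+C\int_1^N\frac{\log^{k/2}(2z)}z\,dz\le C\log^{1+k/2}N.$$
By Markov's inequality, all trials fail with probability at most $CN^{-1}\log^{1+k/2}N\le CN^{-1/2}$. Adding the mean of $N$ replicates to $F(H)$ therefore gives the stated RMSE and cost.

It remains to approximate $m$. Replace $\partial_iR$ by a forward difference quotient with step $\tau=\sigma/N$, or by zero if the step leaves $\Theta$. The quotient is bounded and is an average of translates of $\partial_iR$. The function $x\mapsto\mathbb E_xu(X)$ is bounded by $\|u\|_\infty$ and has Lipschitz constant at most $C\|u\|_\infty/\sigma$. Thus, (9) changes by $O(\|u\|_\infty/N)$. Computing $R$ to accuracy $\tau/N$ from difference quotients of $G_t$ adds an error of the same order. These steps use $O(1)$ evaluations. ∎

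**Corollary 1 (Noise-uniform stability).** *Let $G$ and $H$ both belong to $\mathcal G^2_{\rm id}$, or both to $\mathcal G^2_{\rm row}$. If $\|G-H\|_\infty\le c$, then*
$$|F(G)-F(H)|\le C\|G-H\|_\infty\qquad\text{for all }0<\sigma\le1.$$

*Proof.* Difference quotients with step $\|u\|_\infty^{1/2}$ give $\|Du\|_\infty\le C\|u\|_\infty^{1/2}$. For small $c$, all $G_t$ therefore satisfy Assumption 1 with $\gamma=1$, or Assumption 2. Apply Theorem 1 or 2. ∎

## 4. Optimal convergence rates

### 4.1. Identifiable and full-row-rank models

Throughout this section,
$$h=n^{-1/d},\qquad\kappa=(\sigma+h)^{-\max\{2-r,0\}}.$$
The first lemma adapts the argument of [2] to a nonlinear functional.

**Lemma 8 (Lower bound from increments).** *Suppose that a class contains $G_0+\sum_{i=1}^{2n}t_iu_i$ for all $t\in\{0,1\}^{2n}$, where the $u_i$ have disjoint supports. Suppose also that changing any $t_i$ from $0$ to $1$ always increases $F$ by at least $\Delta>0$. Then $e^{\rm det}(n,\sigma)\ge n\Delta/2$ and $e^{\rm ran}(n,\sigma)\ge\sqrt n\,\Delta/2$.*

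*Proof.* Each evaluation depends on at most one bit, which we reveal to the algorithm. A deterministic algorithm run on $G_0$ leaves at least $n$ bits unread. Setting them to one increases $F$ by at least $n\Delta$ without changing the output.

For a randomized algorithm, take independent fair bits. Given the random seed and the observations, the unread bits remain independent and fair. For each unread bit, the conditional covariance of $F$ and $2t_i-1$ is at least $\Delta/2$. By Bessel's inequality, the conditional variance of $F$ is at least $\Delta^2/4$ times the number of unread bits. This number has mean at least $n$. ∎

**Lemma 9 (Hard models).** *Let $k\le d$, $r>1$, $n\ge n_0$, and $0<\sigma\le1$. There exist a smooth map $G_0$ and smooth maps $u_1,\dots,u_{2n}$ with disjoint supports such that every $G=G_0+\sum_it_iu_i$ with $t\in[0,1]^{2n}$ satisfies*
$$\|G-(x_1,\dots,x_k)\|_{C^r}\le\frac1{2\sqrt d},\qquad F'(G)[u_i]\ge\frac{c\,\kappa h^r}n\quad\text{for all }i.$$

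The proof is in Appendix D. These models differ from the coordinate projection by a map with Lipschitz constant at most $1/2$. They therefore belong to $\mathcal G^r_{\rm row}$, and to $\mathcal G^r_{\rm id}$ if $k=d$.

**Theorem 3 (Exact rates for identifiable models).** *Let $r>1$ and $k\ge d$. On $\mathcal G^r_{\rm id}$, for all $n\ge n_0$ and $0<\sigma\le1$,*
$$e^{\rm det}(n,\sigma)\asymp\kappa\,n^{-r/d},\qquad e^{\rm ran}(n,\sigma)\asymp\kappa\,n^{-r/d-1/2}.$$
*The constants and $n_0$ depend only on $d$, $r$, and $A$. The upper bounds are attained with evaluation points chosen independently of $G$. For fixed $k$ and $\epsilon>0$, they are attained as $n\to\infty$ with $O(n^{1+\epsilon})$ operations on average, uniformly in $\sigma$.*

Here, real arithmetic, comparisons, rounding, elementary functions, and uniform random numbers each count as one operation.

*Proof.* The lower bounds follow from Lemma 8 and Lemma 9 with $k=d$. For $k>d$, append zero components, which does not change $F$.

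For the upper bounds, construct $H$ as in Lemma 2 from at most $n/2$ evaluations. For $n\ge n_0$, all $G_t$ satisfy Assumption 1 with $\gamma=\min\{r-1,1\}$ and $B,K\le C$. By Theorem 1, $F(H)$ has error at most $C\sigma^{\gamma-1}h^r$. With $N\asymp n$, the corrected estimator has RMSE at most $C\sigma^{\gamma-1}h^rn^{-1/2}$. This proves the claim if $r\ge2$ or $\sigma\ge h$.

Now let $r<2$ and $\sigma<h$, so that $\kappa h^r\asymp h^{2r-2}$. In place of (5), use
$$F(G)=F(H)+F'(H)[u]+\int_0^1(1-t)\,F''(G_t)[u,u]\,dt.$$
By (4), $H$ satisfies Assumption 1 with $\gamma=1$ and $K=Ch^{r-2}$. Lemma 5 thus represents $F'(H)[u]$ by an integrand satisfying (6) with $\Lambda=h^{2r-2}$. Since $|\delta u(x+\sigma s)|\le Ch^{r-1}|s|$, the integrand in (3) satisfies (6) with the same $\Lambda$.

By Lemma 4, both correction terms are $O(h^{2r-2})$ and have unbiased estimators with $L^2$ norm $O(h^{2r-2})$ and expected cost $O(1)$. Omitting these terms gives the deterministic bound. Averaging $N\asymp n$ replicates gives the randomized bound.

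The operation count is proved in Appendix E. ∎

**Theorem 4 (Rates for full row rank).** *Let $r\ge2$ and $k\le d$. On $\mathcal G^r_{\rm row}$, for all $n\ge n_0$ and $0<\sigma\le1$,*
$$e^{\rm det}(n,\sigma)\asymp n^{-r/d},\qquad c\,n^{-r/d-1/2}\le e^{\rm ran}(n,\sigma)\le C\,n^{-r/d-1/2}\log^{1+k/4}n.$$

*Proof.* The lower bounds follow from Lemmas 8 and 9. For the upper bounds, Lemma 6 allows us to assume that $\sigma\ge n^{-2r/d-1}$, at the price of an error $O(n^{-r/d-1/2})$. With $H$ from Lemma 2 and $n\ge n_0$, all $G_t$ satisfy Assumption 2. Apply Theorem 2 with $N\asymp n/\log^{2+k/2}n$. ∎

Theorem 1 also applies to the smoothness classes used in RQMC theory.

**Corollary 2 (Mixed smoothness).** *Let $r\ge2$ be an integer. In the definition of $\mathcal G^r_{\rm id}$, replace the Hölder bound by the requirement that $\partial^\beta G$ is continuous and $|\partial^\beta G|\le A$ for all $\beta\in\{0,\dots,r\}^d$. Then, for $n\ge n_0$, $k\ge d$, and $0<\sigma\le1$,*
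$$c\,n^{-r-1/2}\le e^{\rm ran}(n,\sigma)\le C\,n^{-r-1/2}\log^Cn.$$

*Proof.* Let $P_j$ be the univariate operator of Lemma 2 at scale $2^{-j}$, and let $P_{-1}=0$. Set $T_l=\bigotimes_i(P_{l_i}-P_{l_i-1})$ for $l\in\mathbb N_0^d$. The Taylor argument of Lemma 2, applied one coordinate at a time, gives
$$\|\partial^\beta T_lG\|_\infty\le C\,2^{-r\|l\|_1+\langle\beta,l\rangle},\qquad\beta\in\{0,1,2\}^d.$$
The Smolyak approximation $H=\sum_{\|l\|_1\le L}T_lG$ uses $O(2^LL^{d-1})$ values and satisfies
$$\|u\|_\infty\le CL^{d-1}2^{-rL},\qquad\|Du\|_\infty\le CL^{d-1}2^{-(r-1)L},\qquad\|D^2H\|_\infty\le CL^d.$$
Choose $2^LL^{d-1}\asymp n$ and apply Theorem 1 with $\gamma=1$, $K=CL^d$, and $N\asymp n$.

For the lower bound, use the models $(g(x_1),x_2,\dots,x_d,0,\dots,0)$, with $g$ from Lemma 9 for $d=k=1$. Their EIG equals that of $g$ plus a term independent of $g$, so Lemma 8 applies. ∎

### 4.2. Locally identifiable models

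**Theorem 5 (Loss of higher-order convergence).** *Let $r>1$, $k\ge d+2$, and let $A$ be sufficiently large depending on $d$ and $r$. On the class defined by $\|G\|_{C^r}\le A$ and $DG^\top DG\succeq A^{-2}I_d$, for every $n\ge1$,*
$$\liminf_{\sigma\to0}e^{\rm det}(n,\sigma)\ge c,\qquad\liminf_{\sigma\to0}e^{\rm ran}(n,\sigma)\ge c\,n^{-1/2}.$$

*Proof.* Let $\chi\not\equiv0$ be smooth, supported in $(0,1)$, and valued in $[0,1]$. For $t\in\{0,1\}^{2n}$, set $v(x_1)=\sum_{i=1}^{2n}t_i\chi(4nx_1-i+1)$ and
$$G(x)=(\cos4\pi x_1,\ \sin4\pi x_1,\ x_2,\dots,x_d,\ \sigma v(x_1),\ 0,\dots,0).$$
For fixed $n$ and small $\sigma$, these models belong to the class. Let $Y'$ consist of the first $d+1$ observations. The chain rule for the mutual information $I$ gives
$$F(G)=I(\theta;Y')+I\big(\theta;\,v(\theta_1)+Z_{d+2}\mid Y'\big),$$
where the first term does not depend on $t$.

The posterior density of $\theta_1$ given $Y'$ has period $1/2$. As $\sigma\to0$, this posterior almost surely converges weakly to the uniform law on the two points of $[0,1]$ congruent to $\theta_1$ modulo $1/2$. The mutual information of a scalar Gaussian channel is a bounded, weakly continuous function of the input law on $[0,1]$. Since $v$ vanishes on $[1/2,1]$, the second term converges to
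$$2\int_0^{1/2}\iota(v(z))\,dz=\frac1{2n}\sum_it_i\int_0^1\iota(\chi(z))\,dz,$$
where $\iota(a)$ is the mutual information for unit noise and an input uniform on $\{0,a\}$. The last integral is positive. For small $\sigma$, Lemma 8 therefore applies with $\Delta=c/n$. ∎

## 5. Conclusion

For identifiable models of smoothness $r\ge2$ with a uniform prior and Gaussian noise, the EIG has the same minimal error as a single ordinary integral, uniformly in the noise level and the number of observations. The threshold $r=2$ is sharp. For $r\ge2$, full-row-rank models have the same rates up to a logarithmic factor. Two posterior modes can already destroy higher-order convergence when $k\ge d+2$.

The analysis assumes exact model evaluations and does not track the dependence on $d$. The total work is bounded only in the setting of Theorem 3. Gaussian priors, rank-deficient Jacobians, and the necessity of the logarithmic factor in Theorem 4 are not addressed here.

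## Appendix A. Posterior localization

We prove Lemma 3. The use of the square root of the likelihood ratio follows [15].

Regard $\ell$ and $\Gamma=\delta G$ as functions of $s=(x'-x)/\sigma$ on the cube $\Theta_x=(\Theta-x)/\sigma$. This cube contains $0$ and has side length at least one. The map $\Gamma$ is $B$-Lipschitz, with $\Gamma(0)=0$ and $|\Gamma(s)|\ge|s|/B$. Outside $\Theta_x$, the density $\varrho$ vanishes.

For $s\in\Theta_x$, choose a cube $Q\subset\Theta_x$ that contains $s$ and has side length $(1+|s|)^{-1}$. Jensen's inequality gives
$$\varrho(s)\le\frac{e^{\ell(s)}}{\int_Qe^\ell}\le(1+|s|)^d\exp\Big(\ell(s)-\frac1{|Q|}\int_Q\ell\Big).$$
Both $\Gamma$ and $|\Gamma|^2$ vary by at most $C$ on $Q$. The exponent is therefore a scalar Gaussian with bounded mean and variance. Hence, $\mathbb E\varrho(s)^q\le C_q(1+|s|)^{dq}$.

Next, $\varrho(s)=\varrho(0)e^{\ell(s)}$ and $\mathbb Ee^{\ell(s)/2}=e^{-|\Gamma(s)|^2/8}$. Write $\varrho(s)^q=\varrho(s)^{q-1/4}\varrho(0)^{1/4}e^{\ell(s)/4}$. Hölder's inequality gives
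$$\mathbb E\varrho(s)^q\le\big(\mathbb E\varrho(s)^{4q-1}\big)^{1/4}\big(\mathbb E\varrho(0)\big)^{1/4}\big(\mathbb Ee^{\ell(s)/2}\big)^{1/2}\le C_q(1+|s|)^{dq}e^{-|s|^2/(16B^2)}.$$
This proves the lemma with $c=1/(32B^2)$. ∎

## Appendix B. Unbiased posterior means

We prove Lemma 4 with the randomized antithetic multilevel construction of [7], which was used for EIG gradients in [11].

Draw $Z$. Independently, draw pairs $(s_i,s_i')$ from the density $\pi$ of $2d$ independent standard Laplace variables. Set
$$W_i=\frac{\varrho(s_i)\varrho(s_i')}{\pi(s_i,s_i')},\qquad f_i=f(Z,x+\sigma s_i,x+\sigma s_i'),\qquad S_M=\frac{\sum_{i\le M}W_if_i}{\sum_{i\le M}W_i},$$
with $f_i=0$ if either point leaves $\Theta$, and $0/0=0$. The normalizing constant of $\varrho$ cancels in $S_M$.

Lemma 3 and (6) give $\|W_i\|_q\le C_q$ and $\|f_i\|_q\le C_q\Lambda$ for all $q$. Moreover, $\mathbb E[W_i\mid Z]=1$, and $S_\infty=\mathbb E[W_if_i\mid Z]$ has the required mean.

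Let $\overline W$ be the average of $M$ weights. We apply the Marcinkiewicz–Zygmund inequality conditionally on $Z$. It gives $\|\overline W-1\|_q\le C_qM^{-1/2}$, and thus $\mathbb P(\overline W<1/2)\le CM^{-5}$. On the event $\overline W\ge1/2$,
$$|S_M-S_\infty|\le\frac2M\Big|\sum_{i\le M}W_i(f_i-S_\infty)\Big|,$$
and the right-hand side has $L^4$ norm at most $C\Lambda M^{-1/2}$. On the complement, use $|S_M-S_\infty|\le\max_i|f_i|+|S_\infty|$, whose $L^8$ norm is at most $C\Lambda M^{1/8}$. Hölder's inequality then yields
$$\|S_M-S_\infty\|_4\le C\Lambda M^{-1/2}. \tag{10}$$

Let $\Delta_0=S_1$. For $j\ge1$, split $2^j$ samples into two halves, marked by primes, and set
$$\Delta_j=S_{2^j}-\frac{S'+S''}2=\frac{\overline W'-\overline W''}{2(\overline W'+\overline W'')}\,(S'-S'').$$
The first factor is bounded by $1/2$, and by $|\overline W'-\overline W''|$ when $\overline W'\ge1/2$. Its $L^4$ norm is therefore at most $C2^{-j/2}$. With (10), this gives $\|\Delta_j\|_2\le C\Lambda2^{-j}$.

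Choose $j\ge0$ with probability $p_j\propto2^{-3j/2}$ and return $\hat f=\Delta_j/p_j$. Its mean is $\sum_j\mathbb E\Delta_j=\mathbb ES_\infty$. Its second moment is at most $C\Lambda^2\sum_j2^{-j/2}$. The expected number of samples is $\sum_jp_j2^j<\infty$. ∎

## Appendix C. Posterior sampling for full row rank

We prove Lemma 7. Partition $\Theta$ into congruent cubes $Q$ with a small constant side length $l$. On each cube, let $J_Q$ be a difference-quotient approximation of $J$ at one point, and let $R_Q=J_Q^\top(J_QJ_Q^\top)^{-1}$. Define
$$\Psi(x)=x+\psi(x),\qquad\psi(x)=R_Q(G(x)-J_Qx).$$
Then $J_Q\Psi=G$. By taking $l$ and the difference step small, we ensure that $\|R_Q\|\le2B$ and that $\psi$ is $\eta$-Lipschitz on $Q$, where $\eta\le1/(2\sqrt d)$ is a small constant depending only on $d$.

**Part (a).** Choose $Q$ uniformly, and choose $\omega$ uniformly in the ball of radius $\sqrt d$ in $\ker J_Q$. Let $T=(\ker J_Q)^\perp$ and $S=Q\cap(\omega+T)$. The trial fails if $S$ is empty. Otherwise, $\Psi=\omega+R_QG$ on the convex set $S$. Hence, the map
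$$\Phi(x)=\operatorname{proj}_S\big(x-R_Q(G(x)-y)\big)=\operatorname{proj}_S\big(\omega+R_Qy-\psi(x)\big)$$
is a contraction of $S$ with factor at most $1/2$. Its fixed point $x^*$ satisfies
$$|x-x^*|\le2|x-\Phi(x)|\le4B\,|G(x)-y|,\qquad x\in S. \tag{11}$$
After $O(\log(2/\sigma))$ iterations, we obtain $\hat x\in S$ with $|\hat x-x^*|\le\sigma$.

Draw $s\in T$ with density proportional to $e^{-|s|}$. Accept $X=\hat x+\sigma s$ with probability
$$c\,\mathbf 1_Q(X)\exp\Big(|s|-\frac{|G(X)-y|^2}{2\sigma^2}\Big).$$
For $X\in Q$, (11) gives $|s|\le1+4B|G(X)-y|/\sigma$, so this is a probability when $c$ is small. The accepted point has sub-probability density $c'\phi_\sigma(y-G(x))$ on $\Theta$, with the same $c'$ for all cubes. This proves (a).

**Part (b).** We show that, for $L\ge1$, the event $\{p(y)\le\tau,\ |y|\le L\}$ with $y=G(x)+\sigma Z$ has probability at most $C\tau L^k$. Taking $L=C\sqrt{\log(2/\tau)}$ then proves (b).

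For the Lebesgue part of $\mu$, the density of $y$ is $p$, and the claim is immediate. The boundary $\partial\Theta$ is covered by the boundaries of the cubes $Q$. After translation and reflection, it suffices to consider $Q=[0,l]^d$ and the piece
$$\Sigma=\{x\in[0,l/2]^d:\min_ix_i=0\}.$$

Let $e=(1,\dots,1)$, $x\in\Sigma$, and $0\le t\le l/4$. The map $z\mapsto x+te+\psi(x)-\psi(z)$ is a contraction of $x+[0,2t]^d\subset Q$ into itself. Its fixed point $z(x,t)$ satisfies $\Psi(z(x,t))=\Psi(x)+te$, and so
$$G(z(x,t))=G(x)+tv,\qquad v=J_Qe.$$
The map $(x,t)\mapsto x+te$ has a Lipschitz inverse, because $t$ is the smallest coordinate of $x+te$. Since $x+te=\Psi(z(x,t))-\psi(x)$,
$$|x-x'|+|t-t'|\le C_d\big(|z(x,t)-z(x',t')|+\eta|x-x'|\big),$$
where $C_d$ depends only on $d$. For $\eta\le1/(2C_d)$, the map $z$ is therefore injective with a Lipschitz inverse. It sends the product of surface measure and $dt$ to a measure bounded by $C$ times Lebesgue measure on $Q$. Consequently,
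$$p(y)\ge c\int_0^{l/4}p_\Sigma(y-tv)\,dt,\qquad\text{where }p_\Sigma(y)=\int_\Sigma\phi_\sigma(y-G(x))\,dS(x). \tag{12}$$

If $v=0$, then $p_\Sigma\le Cp$, and the claim follows. Otherwise, cut every line parallel to $v$ into closed segments of length $l|v|/4$. In a segment that meets $\{p\le\tau\}$, apply (12) at the last such point in the direction of $v$. This bounds the integral of $p_\Sigma\mathbf 1_{\{p\le\tau\}}$ over the segment by $C\tau$ times its length. Summing over the segments that meet $\{|y|\le L\}$ and integrating over the lines gives $C\tau L^k$. ∎

## Appendix D. Hard models

We prove Lemma 9. Take $G_0(x)=(g(x_1),x_2,\dots,x_k)$. Below, we choose $g$ and a set $E\subset\Theta$ that contains $2n$ disjoint cubes of side length $ch$. Let $\chi_i$ be a rescaled copy of a fixed nonnegative smooth bump, supported inside the $i$th cube. For a small constant $\varepsilon$, set
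$$u_i=(\varepsilon h^r\chi_i,0,\dots,0),\qquad v=\varepsilon h^r\sum_it_i\chi_i.$$
Then $\|v\|_{C^r}\le C\varepsilon$ and $|\partial_1^jv|\le C\varepsilon h^{r-j}$ for $j\le2$. By (2), it suffices to prove that the first component of $w$ satisfies
$$w_1\ge c\kappa\quad\text{on }E,\qquad\text{for all }t\in[0,1]^{2n}. \tag{13}$$
Let $b=\sigma+h$ and $b_0=1/(8\pi M)$, where $M$ is a large constant chosen in the first case.

**Case $b\le b_0$.** Let $\omega=8\pi$ if $r\ge2$, and $\omega=1/(Mb)$ if $r<2$. Set
$$\eta=\frac1{32\sqrt d},\qquad\lambda=\omega^{2-r},\qquad g(z)=z+\eta\,\omega^{-r}\sin\omega z,$$
$$E=\{x\in[1/4,3/4]^d:\sin\omega x_1\le-1/2\}.$$
We have $8\pi\le\omega\le1/(Mb)$ and $c\le\lambda\le\omega$. The set $E$ contains the required cubes. The norm bound in Lemma 9 holds for small $\varepsilon$, because $\|g-\mathrm{id}\|_{C^r}\le2\eta$.

Fix $\hat x=(x_2,\dots,x_d)$. Let $\xi$ be the distribution function of $g(\theta_1)+v(\theta_1,\hat x)$, and let $\xi_0$ be that of $g(\theta_1)$. On $(0,g(1))$, these are the inverse functions of $g+v(\cdot,\hat x)$ and $g$. There,
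$$\xi'\in[1/2,2],\qquad\xi''=-\frac{g''+\partial_1^2v}{(g'+\partial_1v)^3}\circ\xi,\qquad|\xi_0'''|\le C\lambda\omega.$$
The difference $\zeta=\xi-\xi_0$ is smooth and compactly supported in $(0,g(1))$. It satisfies $|\zeta|\le C\varepsilon h^r$ and
$$|\zeta''|\le C\varepsilon\,(h^{r-2}+\lambda h^{r-1}+\lambda\omega h^r)\le C\varepsilon h^{r-2}.$$
With $\phi_\sigma$ now univariate, placing the derivatives on either factor gives
$$|(\phi_\sigma*\zeta)''|\le C\varepsilon h^r\min\{\sigma^{-2},h^{-2}\}\le C\varepsilon b^{r-2}.$$

Let $q=(\phi_\sigma*\xi)'$ be the density of $Y_1$ given $\hat x$. For $y_1\in[1/8,7/8]$ and large $M$, we have $1/4\le q(y_1)\le2$ and
$$q'(y_1)=\xi_0''(y_1)+O(\sigma\lambda\omega+\sigma+\varepsilon b^{r-2}).$$
The term $\sigma$ absorbs the exponentially small contributions of the endpoints $0$ and $g(1)$.

Now let $x\in E$, whose last coordinates need not equal $\hat x$, and let $y_1=g(x_1)+v(x)+\sigma Z_1$. We have
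$$\xi_0''(g(x_1))=\frac{\eta\lambda\sin\omega x_1}{g'(x_1)^3}\le-\frac{\eta\lambda}4.$$
If $\sigma|Z_1|\le1/16$, then $y_1\in[1/8,7/8]$. Using $\sigma\omega\le1/M$, $\sigma\le C\lambda/M$, and $\lambda\omega h^r\le b^{r-2}$, we obtain
$$-\frac{q'(y_1)}{q(y_1)}\ge\frac{\eta\lambda}8-\frac{C\lambda}M(1+|Z_1|)-C\varepsilon b^{r-2}.$$
For every $y_1$, we also have $|q'(y_1)/q(y_1)|\le(|y_1|+2)/\sigma^2$.

Both bounds are uniform in $\hat x$. They therefore hold for $\partial_1\log p$, which is a weighted average of $q'/q$ over $\hat x$. The event $\sigma|Z_1|>1/16$ contributes $O(\sigma)$ to the expectation, and its complement has probability at least $1/2$. Hence,
$$w_1(x)\ge\frac{\eta\lambda}{16}-\frac{C\lambda}M-C\varepsilon b^{r-2},$$
with $C$ independent of $M$ and $\varepsilon$. First fix $M$ large. Then $\lambda\asymp\kappa$ and $b^{r-2}\le\kappa$, so a small $\varepsilon$ gives (13).

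**Case $b>b_0$.** For $n\ge n_0$, we have $\sigma\ge b_0/2$ and $\kappa\asymp1$. Take $g(z)=z$. For $v=0$,
$$w_1(x)=\sigma^{-2}(x_1-\mathbb E_xX_1).$$
This is a continuous function of $(x_1,\sigma)$ that is positive at $x_1=1$. By compactness, it is bounded below by a positive constant on a slab $E=\{x_1\ge1-c\}$, uniformly in $\sigma\in[b_0/2,1]$.

Adding $v$ changes $\ell$ by at most $C\varepsilon(1+|Z_1|)$, and thus changes the posterior by at most this order in total variation. It follows that $w_1$ changes by $O(\varepsilon)$. This proves (13) for small $\varepsilon$. ∎

## Appendix E. Operation count

We prove the last claim of Theorem 3. Constants may now depend on $k$ and $\epsilon$. The correction takes $O(n)$ operations on average. It remains to compute $F(H)$ with error $O(n^{-a})$, where $a=r/d+1$. Let $L=\log n$, and recall from (4) that $\|D^jH\|_\infty\le C_jh^{1-j}$ for $j\ge1$.

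**Quadrature.** Suppose that a function $\Phi$ is defined on a box, and that each variable has a unit of length in which every derivative of $\Phi$ is bounded by a power of $L$. Use composite tensor Gauss rules with cells of size at most $n^{-\epsilon}$ units and a fixed, sufficiently high order.

The derivatives of $e^\Phi$ are bounded by powers of $L$ times $e^\Phi$, and $\Phi$ varies by $o(1)$ on each cell. Thus, an integral of $e^\Phi$ over some of the variables is computed with relative error $O(n^{-a-1})$. The derivatives of its logarithm in the other variables are polynomials in weighted averages of products of derivatives of $\Phi$. They are again bounded by powers of $L$, so the same rule applies to the outer integral.

**Truncation.** Use the notation of Appendix A for the model $H$, and set $L'=4B\sqrt k\,L$. If $\|Z\|_\infty\le L$ and $\|s\|_\infty\ge L'$, then $\ell(s)\le-|s|^2/(4B^2)$. For all $Z$,
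$$-C(1+|Z|)\le\log\int_{\Theta_x}e^{\ell}\,ds\le C(1+|Z|^2).$$
Restricting to $\|Z\|_\infty\le L$ and $\|s\|_\infty\le L'$ in the two formulas below therefore causes an error $O(e^{-cL^2})$.

**Case $\sigma\le h$.** By (1),
$$F(H)=d\log(1/\sigma)-\int_\Theta\mathbb E\log\int_{\Theta_x}e^{\ell}\,ds\,dx.$$
Split the range of each $x_i$ at $\sigma L'$ and $1-\sigma L'$. On the middle interval, $s_i$ ranges over $[-L',L']$, and we use the unit $h$ for $x_i$. On the two outer intervals, one endpoint of the range of $s_i$ is affine in $x_i/\sigma$. We parametrize that range affinely by $[0,1]$ and use the unit $\sigma$ for $x_i$. All other variables have unit one.

Since $\Gamma(s)=\int_0^1DH(x+t\sigma s)\,s\,dt$ and $\sigma\le h$, the quadrature bounds apply to $\Phi=\ell$. The number of nodes is $h^{-d}n^{O(\epsilon)}$.

**Case $\sigma>h$.** Partition $\Theta$ into cubes $Q$ with side length in $[\sigma/2,\sigma]$ and centers $x_Q$. Let $\Phi_Q(z,x)=-\frac12|z-(H(x)-H(x_Q))/\sigma|^2$. Substituting $y=H(x_Q)+\sigma z$ for data generated from $Q$ gives
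$$F(H)=-\frac k2-(2\pi)^{-k/2}\sum_Q\int_{\mathbb R^k}\Big(\int_Qe^{\Phi_Q}dx\Big)\log\Big(\int_\Theta e^{\Phi_Q}dx\Big)\,dz.$$
Here, $\Phi_Q=\ell-|z|^2/2$ for the base point $x_Q$, and the first factor is at most $C|Q|e^{-|z|^2/4}$. Thus, the truncation applies. The quadrature bounds hold with unit one for $z$ and unit $h$ for $x$. Each of the $O(\sigma^{-d})$ cubes requires $(\sigma/h)^dn^{O(\epsilon)}$ nodes.

In both cases, the work is $n^{1+O(\epsilon)}$. Rescaling $\epsilon$ completes the proof. ∎
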